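# One, Two, or Many Posterior Samples: The Limits of Importance-Weighted Lower Bounds on Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulating a generative model yields one exact posterior sample per observation. We study how much mutual information (MI) can be certified with that sample, and what further posterior samples add. We consider all estimators that observe importance weights and side information, and that return a high-confidence lower bound on every model. With one posterior sample per observation and $K$ proposal draws, no such estimator exceeds the $K$-sample IWAE bound by more than four nats, on any model. A second sample changes the answer. Given a calibrated weight threshold, our *paired bound* makes $S\ge2$ posterior samples per observation as effective as $\sqrt{NS}$, where $N$ is the total number of draws. A converse for every model shows that this rate is optimal. For log-normal weights with KL divergence $D$, the cost of certifying nearly all of $D$ falls from $e^{(1+o(1))D}$ with one sample to $e^{(6-4\sqrt2+o(1))D}\approx e^{0.343D}$ with two, and to $e^{(1/4+o(1))D}$ with unlimited samples. Without calibration, and at fixed relative accuracy, the worst-case effective number of samples is of order $S\min(S,\log N)$. In that setting, for every $S$, there are models on which one more sample reduces the cost from exponential to polynomial.

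## 1 Introduction

Brekelmans et al. (2022) derive MI bounds from importance sampling in an extended state space. They call a bound *practical* if it uses one exact posterior sample per observation, and *impractical* if it uses several. Their practical IWAE and Independent Multi-Sample AIS lower bounds gain at most $\log K$ nats from $K$ samples. Their impractical Reverse IWAE and Independent Reverse AIS lower bounds have no such ceiling.

Those results describe particular formulas. They leave open whether a better use of the same weights could avoid the ceiling, and how many posterior samples it would need. Since MI is an average over observations, an estimator may also pool evidence across observations instead of bounding each $\log p(x)$ separately.

We answer these questions for arbitrary adaptive estimators that work from importance weights. In Sec. 2, we define a gap $\Gamma(K,M)$ associated with $K$ proposal samples and $M$ posterior samples at the same observation. In Sec. 3, we show that pooling is of no use with one posterior sample, because IWAE is already optimal on every model.

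In Sec. 4, we show that pooling becomes useful with two samples. Pairs of posterior samples can test whether a rare event is equally likely at nearly all observations. Given a calibrated threshold, this makes the optimal gap essentially $\Gamma(N,\sqrt{NS})$. Sec. 5 treats estimators without such a threshold and proves a strict hierarchy in $S$. Table 1 summarizes the results.

| Posterior samples per observation | Effective number $M$ | Draws needed for log-normal weights |
|---|---|---|
| $S=1$ | no gain over IWAE | $e^{D}$ |
| $S=2$, calibrated | $\sqrt N$ | $e^{0.343D}$ |
| $S=N^\sigma$, calibrated | $\sqrt{NS}$ | $\exp\big(D/(1+\sqrt{(1+\sigma)/2})^2\big)$ |
| $S$, uncalibrated, worst case | $S\min(S,\log N)$ | – |

*Table 1: The value of posterior samples with $N$ draws in total. Factors depending on the accuracy, and factors $e^{o(D)}$ in the last column, are omitted.*

### 1.1 Problem Setting

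Let $p(x,z)$ be a joint density and $q(z|x)$ a proposal that dominates the posterior. Write

$$w=\frac{p(x,z)}{q(z|x)},\qquad r=\frac{w}{p(x)},\qquad D_x=\mathbb E_{p(z|x)}\log r,\qquad D=\mathbb E_{p(x)}D_x .$$

We assume $D<\infty$. Then

$$I(x;z)=\mathbb E_{p(x,z)}\log\frac{q(z|x)}{p(z)}+D .$$

The first term is the Barber–Agakov bound and is a plain average. Multi-sample bounds try to recover the remainder $D$, which is therefore our target. When $q$ is the prior, $D$ is the MI itself.

An *instance* consists of $p$, $q$, and a *context* $c(x)$, which represents side information such as the output of a trained network. An estimator can make three kinds of *draw*:

- a new observation $x\sim p(x)$, for which it sees $c(x)$;
- a sample from $q(\cdot|x)$ at any observation it holds, for which it sees $w$;
- a sample from $p(\cdot|x)$, for which it sees $w$, at most $S$ times per observation.

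The estimator may be adaptive, randomized and computationally unbounded. It is **valid** if its output satisfies $\Pr(\hat D\le D)\ge0.9$ on every instance. Like a variational bound, it may be tuned to one instance, but it must remain valid on all the others.

Only the joint law of $(c(x),Q_x)$ matters, where $Q_x$ is the law of $w$ under the proposal. The mean of $Q_x$ is $p(x)$, and the law of $w$ under the posterior is $P_x(dw)=wQ_x(dw)/p(x)$.

We write $\log_+u=\max(\log u,0)$ and $D^{B}=\mathbb E_{p(x,z)}\min(\log r,B)$. The level $B$ is chosen by the user, and $D^B=D$ if $\log r\le B$.

## 2 Comparing Posterior and Proposal Samples via Overlap

### 2.1 A General Approach for Proving Limits

To limit all valid estimators on an instance, we construct a second instance with a smaller divergence $D'$. If the two transcripts are within total variation distance $0.1$, validity on the second instance forces $\Pr(\hat D\le D')\ge0.8$ on the first.

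We specify the second instance through the law of $(c,Q)$. App. A shows that every such law comes from a latent variable model whose proposal is its prior. Our limits therefore hold even if validity is required only when $D$ is the MI.

For finite instances with rational data, App. A also gives a randomly relabelled model with the same MI. On that model, the limits extend to estimators that see $x$ and $z$ in full and evaluate the likelihood anywhere.

### 2.2 The Overlap Gap

For a threshold $\tau>0$, define

$$\alpha_x(\tau)=\mathbb E_{P_x}\min(1,\tau/w),\qquad \beta_x(\tau)=\mathbb E_{Q_x}\min(1,w/\tau).$$

These measure how often posterior weights reach down to $\tau$ and how often proposal weights reach up to it. They satisfy the bridge sampling identity (Bennett, 1976; Meng & Wong, 1996)

$$p(x)\,\alpha_x(\tau)=\mathbb E_{Q_x}\min(w,\tau)=\tau\,\beta_x(\tau).\tag{1}$$

The function $\alpha_x$ is concave and increases from $0$ to $1$. For $\eta\in(0,1)$, there is thus a unique *calibrated threshold* $\tau_x(\eta)$ at which $\alpha_x=\eta$. Put $b_x(\eta)=\beta_x(\tau_x(\eta))$ and

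$$\Gamma(K,M)=\mathbb E_{p(x)}\log_+\frac1{K\,b_x(1/M)} .\tag{2}$$

This gap is nonincreasing in both arguments. It vanishes when the weights reached by $M$ posterior samples meet those reached by $K$ proposal samples. We call $M$ the *effective number of posterior samples*.

Our estimators share one statistic. Given a posterior weight $w_0$, proposal weights $w_1,\dots,w_K$ and a number $\eta\in(0,1)$, let

$$Y(\tau)=\log\frac{\eta\,(K+1)\,w_0}{\tau+\sum_{k=1}^K\min(w_k,\tau)},\qquad Y^B(\tau)=\min\{\max(Y(\tau),0),B\}.\tag{3}$$

It estimates $\log r$ from Eq. (1), with $\eta$ in place of the unknown $\alpha_x(\tau)$.

**Lemma 2.1 (Effect of the Threshold).** *Fix $x$ and $\tau$, and write $\alpha=\alpha_x(\tau)$ and $\beta=\beta_x(\tau)$. Then*

$$\mathbb E[Y\mid x]\le D_x+\log(\eta/\alpha),\tag{4}$$

$$\mathbb E[Y^B\mid x]\le D_x+2/e+\min\{B,\log_+(\eta/\alpha)\},\tag{5}$$

$$\mathbb E[Y^B\mid x]\ge\mathbb E_{P_x}\min(\log r,B)-\log_+\frac\alpha\eta-\log_+\frac1{K\beta}-\log3.\tag{6}$$

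See App. B for the proof. By Eq. (5), it suffices to certify that $\alpha_x$ is not much below $\eta$ at *most* observations. We need not estimate it at any particular one.

## 3 One Posterior Sample: Optimality of IWAE

The $K$-sample IWAE lower bound adds to the Barber–Agakov bound the contrastive term

$$C_K=\mathbb E\log\frac{Kw_0}{w_0+w_1+\dots+w_{K-1}}\le\log K .$$

**Theorem 3.1 (IWAE Is Optimal on Every Instance).** *Let $S=1$. On every instance, a valid estimator with at most $K\ge1$ proposal draws, and any number of observations, satisfies*

$$\hat D\le\mathbb E\min(\log r,\log K)+3\le C_K+4$$

*with probability at least $0.8$.*

See App. C for the proof. It also shows that averaging IWAE over $O(\log^2K)$ observations gives a valid estimator attaining $C_K-3$.

To see the obstruction, suppose each posterior puts half its mass on the bulk of the proposal and half on a tiny region of high weight. The proposal draws determine the unnormalized mass of the bulk. If we knew that the bulk carries half of each posterior, we would know $p(x)$.

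One sample per observation cannot establish this. Half of the posteriors could instead lie entirely in the bulk. The other half could be concentrated on high-weight regions that are much larger, though still too small for the proposal to find.

**Relationship with Existing $\log K$ Limits.** The ceilings of van den Oord et al. (2018), Poole et al. (2019) and Brekelmans et al. (2022) concern specific formulas. Chatterjee & Diaconis (2018) determine the sample size needed by the importance sampling average. McAllester & Stratos (2020) limit all distribution-free lower bounds, in settings where the density ratio is unavailable. We adopt their style of validity requirement, but supply exact weights and obtain a limit that is attained on each instance.

**Relationship with Multi-Sample AIS.** If $z$ is a whole annealing trajectory, IWAE becomes Independent Multi-Sample AIS. Theorem 3.1 shows that this bound makes optimal use of the forward weights and one backward weight per observation. Coupled Reverse AIS gains by a different mechanism. By Jensen's inequality, it is at most the Barber–Agakov bound for the final-state marginal of the forward chain. Our limits concern a given proposal and do not prevent improving it.

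## 4 Two Posterior Samples: The Paired Bound

### 4.1 A Variational Bound with a Calibration Penalty

In the example above, two posterior samples distinguish the explanations. Under the first, they choose their regions independently. Under the second, they agree. The following bound turns this comparison into a penalty.

**Proposition 4.1 (Paired Lower Bound).** *Let $\tau(x)>0$ be any function, and let $B\ge1$. For two independent posterior weights $w_0,w_0'$, put $U=\min(1,\tau(x)/w_0)$ and $U'=\min(1,\tau(x)/w_0')$. Then*

$$D\ge\mathbb E\Big[\min\{Y(\tau(x)),B\}+\Big(\frac U\eta-1\Big)-4B\Big(\frac U\eta-1\Big)\Big(\frac{U'}\eta-1\Big)\Big].$$

*If $\tau(x)=\tau_x(\eta)$, the last two terms have mean zero.*

See App. D.1 for the proof. The threshold acts as a variational parameter, since a poor choice loosens the bound without invalidating it. The product has mean $\mathbb E(\alpha_x/\eta-1)^2$. Estimating this takes about $\eta^{-2}$ observations, so $N$ observations support $\eta\approx N^{-1/2}$.

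### 4.2 Complexity in $N$ and $S$

We measure the error of a threshold function by

$$\operatorname{err}(\tau)=\mathbb E\,(e^{|\xi|}-1)^2,\qquad \xi=\log\frac{\tau(x)}{\tau_x(\eta)} .$$

**Theorem 4.2 (Attaining $\sqrt{NS}$ Effective Samples).** *Let $2\le S\le N$, $B\ge1$ and $\eta=1/\sqrt{NS}$. Let $\tau$ be any positive function of the context. There is a valid estimator with $O(B^2N)$ draws such that, on every instance, with probability at least $0.9$,*

$$\hat D\ge D^B-\Gamma\big(N,\sqrt{NS}\big)-O\big(1+B\operatorname{err}(\tau)\big).$$

**Theorem 4.3 (Converse on Every Instance).** *Let $0<\varepsilon\le1/2$, $N\ge200/\varepsilon^2$ and $2\le S\le N$. On every instance, a valid estimator with at most $\varepsilon^2N/200$ draws satisfies*

$$\hat D\le D-(1-\varepsilon)\,\Gamma\big(N,\sqrt{NS}\big)+1$$

*with probability at least $0.8$.*

See App. D.2–D.3 for the proofs. Suppose that $\log r\le B$ with $B\ge2$, and that the context determines the calibrated thresholds. With $\varepsilon=1/B$, the two theorems then match up to $O(1)$ nats and a factor $O(B^4)$ in the number of draws.

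**Relationship with Bridge Sampling.** Bridge sampling uses many posterior samples at one observation. Linked Importance Sampling (Neal, 2005) gives an unbiased version, whose reverse form yields stochastic bounds of the kind used by Grosse et al. (2015). The additional $\tau$ in Eq. (3) plays the role of Neal's link state. The paired bound applies even when almost no observation has a posterior sample in the overlap region.

**Relationship with Paired Responses.** Using repeated responses to detect heterogeneity is an established idea. It appears in capture–recapture estimation (Chao, 1987) and in the calibration method of Johnson et al. (2024). Barber (2020) proves limits on distribution-free inference from single binary responses. Our contribution is to turn this idea into an MI bound and to prove that its rate is optimal.

### 4.3 Exponents for Product Models

Suppose the model and proposal are products of $d$ identical independent coordinates, and let $c(x)=x$. For one coordinate, let $D_1>0$ be the divergence. Assume that

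$$\Lambda(s)=\mathbb E_{p(x)}\log\mathbb E_{q(z|x)}r^s$$

is finite on a neighbourhood of $[0,1]$. Define the error exponent (Hoeffding, 1965)

$$H(a)=\sup_{0\le s<1}\frac{-\Lambda(s)-sa}{1-s},\qquad a>0 .$$

**Corollary 4.4 (Optimal Exponents).** *With $N=e^{\nu d+o(d)}$ draws, where $\nu>0$, the largest value that a valid estimator attains with probability at least $1/2$ is $vd+o(d)$. Here*

$$v=\begin{cases}\min(D_1,\nu),&S=1,\\[2pt] D_1-\big(H(\tfrac{1+\sigma}2\nu)-\nu\big)_+,&2\le S=N^{\sigma+o(1)},\ \ 0\le\sigma\le1.\end{cases}$$

See App. D.4 for the proof. For $S\ge2$, the gap is $o(d)$ exactly when

$$\nu\ge\max_{0\le s\le1}\frac{-\Lambda(s)}{1-(1-\sigma)s/2}.$$

Since $\Lambda(0)=0$ and $-\Lambda(s)\le(1-s)D_1$, this threshold is strictly below $D_1$. A second sample therefore gives an exponential saving on every such model. Any further subexponential number of samples leaves the exponent unchanged.

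For a Gaussian posterior and a Gaussian proposal with the same covariance and a fixed error in the mean, the weights are log-normal. Then $\Lambda(s)=-D_1s(1-s)$ and $H(a)=(\sqrt{D_1}-\sqrt a)_+^2$, which gives the last column of Table 1. No context is needed in this case. An average of proposal log weights, plus one tuned constant, supplies $\log\tau$.

## 5 Many Posterior Samples without Calibration

When the context does not determine the threshold, pooling still helps, but by less.

**Theorem 5.1 (A Bound without a Threshold Function).** *Let $K,B,h\ge1$ be integers, let $0<\delta\le1/2$, and let $J>\log(8/\delta)$ be an integer. There is a valid estimator, depending only on these parameters, that uses $\lceil40\cdot10^{4J}/\delta^2\rceil$ observations, each with $K$ proposal draws and $S=2Jh+1$ posterior draws. On every instance, with probability at least $0.9$,*

$$\hat D\ge D^B-\Gamma\Big(K,\frac{hJ^2}{\log^2(8/\delta)}\Big)-3\delta B-O\big(\log(1/\delta)\big).$$

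For fixed $\delta$ and large $S\le\sqrt N$, we can take $J$ of order $\min(S,\log N)$. The effective number of samples is then of order $S\min(S,\log N)$. The next theorem shows that this order cannot be improved in general.

**Theorem 5.2 (Tightness and a Strict Hierarchy).** *Let $S,N\ge1$ and $0<\varepsilon\le1/20$. Put $J=\min(S,\lceil\log_2(50N)\rceil)$ and $M=12SJ/\varepsilon$. For every $L\ge2\log(50NM)$, there is an instance with constant context such that*

$$\log r\le L,\qquad D\ge(1-8\varepsilon)L-\log M,\qquad\Gamma(1,M)=0,$$

*and the following hold.*

*(a) Every valid estimator with $N$ draws and $S$ posterior samples per observation satisfies $\hat D\le7\varepsilon L+\log(100N)$ with probability at least $0.8$.*

*(b) If $J=S$, some valid estimator with $S+1$ posterior samples per observation and $O_{S,\varepsilon}(L^2)$ draws satisfies $\hat D\ge D-\log M-7$ with probability at least $0.9$.*

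See App. E for the proofs. Fix $S$ and a small $\varepsilon$, and let $L$ grow with $N=\lfloor e^{\varepsilon L}\rfloor$. With $S$ samples per observation, exponentially many draws certify only an $O(\varepsilon)$ fraction of $D$. With $S+1$ samples, quadratically many draws certify all but a constant number of nats.

**Relationship with Estimating the Unseen.** These proofs use polynomial approximation and moment matching. The techniques come from work on support size (Valiant & Valiant, 2011; Wu & Yang, 2019) and on populations of binomial parameters (Tian et al., 2017; Vinayak et al., 2019). Here the unseen quantity is the fraction of observations whose posterior almost entirely avoids the proposal.

## 6 Conclusion

The distinction between one and several posterior samples marks a real change in what importance weights can certify. With one sample, IWAE is optimal up to a constant on every instance. With two samples and a calibrated threshold, the effective number rises to about $\sqrt N$, and no further. Without calibration, the cost can drop exponentially at any given number of samples.

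These results are information-theoretic, and we have not tested the estimators experimentally. Ancestral sampling does not supply a second exact posterior sample, so the paired bound requires an exact posterior sampler or replicated draws. A correlated MCMC sample is not covered by its guarantee.

# Appendix

## A Realizing Instances as Latent Variable Models

Let $\Pi$ be a law on pairs $(c,Q)$, where $Q$ is a distribution on $[0,\infty)$ with mean $Z\in(0,\infty)$. Take $z$ uniform on $[0,1)$. Take $x=(c,Q,\theta)$ with $\theta\in[0,1)$, and use the reference measure $\Pi(dc,dQ)\,d\theta/Z$. Let $p(x|z)$ be the quantile function of $Q$ at $z+\theta\bmod1$.

This density integrates to one for each $z$, and $p(x)=Z$. With the prior as proposal, the model induces $\Pi$ and has $I(x;z)=D$.

A *full-access* estimator sees observations and latent states in full. It may evaluate $p(x|z)$ at any pair and simulate $x$ at any $z$. It may also request $S-1$ further posterior samples for each simulated observation.

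**Proposition A.1 (Full Access after Relabelling).** *Consider two instances with finitely many pairs $(c,Q)$, each $Q$ finitely supported, and with all probabilities and weights rational. Fix $N$ and $\gamma>0$. There are two random models on common finite spaces, with uniform prior, that induce these instances up to a common rescaling of the weights. On both models, a full-access estimator with $N$ calls is simulated within total variation $\gamma$ by one estimator of Sec. 1.1. The simulation uses at most $2N$ draws, and at most one proposal draw per likelihood evaluation.*

*Proof.* Let the pair $(c_j,Q_j)$ have probability $\Pi_j$ and mean $Z_j$. Choose integers $m$ and $R$, common to both instances, so that $Q_j$ is the empirical law of a function $W_j$ on $[m]$ and $R\Pi_j/Z_j$ is an integer.

The latent space is $[m]$. Observations are triples $(j,\phi,i)$, where $\phi$ is a permutation of $[m]$ and $1\le i\le R\Pi_j/Z_j$. Set

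$$p(j,\phi,i\mid z)=\frac{W_j(\phi(z))}{R\,m!}.$$

Summing over $\phi$ and $i$ gives $\Pi_j$, so this model induces the required instance. Present each triple as $(c_j,\text{name})$, with names assigned by a uniformly random injection into a large set. Unused symbols have likelihood zero.

The simulator answers a simulation call with a fresh name, a new observation and a posterior draw. It answers a posterior call with a fresh uniform latent state and a posterior draw. It answers a new likelihood query at a known observation with a proposal draw, and at any other symbol with zero. Repeated queries receive their recorded answers.

Errors arise only from repeated observations, posterior samples landing on states already inspected, guessed names, and sampling $W_j$ with replacement. For fixed $N$, their total contribution tends to zero as $m$, and then the number of names, tend to infinity. ∎

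If the first instance is finite and rational, the second instances constructed below are finite, with rational weights. Their probabilities can be made rational with an arbitrarily small change in $D'$ and in the transcript law. Theorems 3.1, 4.3 and 5.2(a) then extend to full-access estimators on the relabelled model, with half the budget and probability $0.79$.

## B Proof of Lemma 2.1

Put $V_k=\min(1,w_k/\tau)$ and $\hat\beta=(1+\sum_{k=1}^KV_k)/(K+1)$. By Eq. (1),

$$Y=\log r_0+\log(\eta/\alpha)+\log(\beta/\hat\beta),\qquad r_0=w_0/p(x).$$

Let $V_{K+1}$ be another independent copy of $V_1$. Since $V_{K+1}\le1$, exchangeability gives, with $0/0=0$,

$$\mathbb E\frac\beta{\hat\beta}\le(K+1)\,\mathbb E\frac{V_{K+1}}{V_1+\dots+V_{K+1}}\le1 .$$

Jensen's inequality now proves Eq. (4).

The inequality $\log_+u\le u/e$ gives $\mathbb E\log_+(\beta/\hat\beta)\le1/e$. Since $\mathbb E_{P_x}[1/r]\le1$, it also gives $\mathbb E\log_+r_0\le D_x+1/e$. Subadditivity of the clipping function proves Eq. (5).

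Finally,

$$Y^B\ge\min(\log r_0,B)-\log_+(\alpha/\eta)-\log_+(\hat\beta/\beta),$$

and

$$\mathbb E\log_+\frac{\hat\beta}\beta\le\log\Big(1+\frac{\mathbb E\hat\beta}\beta\Big)\le\log\Big(2+\frac1{K\beta}\Big)\le\log3+\log_+\frac1{K\beta}.$$

This proves Eq. (6). ∎

## C Proof of Optimality of IWAE (Theorem 3.1)

**Second instance.** Fix $x$, write $Z=p(x)$, and drop the subscript from $P_x$ and $Q_x$. Put $n=10K$ and $\mathcal H=\{w>nZ\}$, so that $Q(\mathcal H)\le1/n$. Let $Q^-$ be the restriction of $Q$ to $\mathcal H^c$, and let $m=P(\mathcal H^c)$.

Let $\omega$ be the probability measure that equals $nQ$ on $\mathcal H$ and puts its remaining mass at $0$. For $v\in\mathcal H\cup\{0\}$, define

$$u_v=m+\frac v{nZ},\qquad \mu=Q(\mathcal H^c)+\frac1n\in[1,1+1/n],\qquad Q_v=\frac{Q^-+\delta_v/n}{\mu}.$$

Since $\int u_v\,\omega(dv)=m+P(\mathcal H)=1$, we can attach to $x$ a hidden label $v$ with law $u_v\,\omega(dv)$. Keep the context, and use $Q_v$ as the proposal weight law. Its mean is $Z_v=Zu_v/\mu$.

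**Transcripts.** The posterior weight law for label $v$ is

$$\frac{wQ^-(dw)+v\,\delta_v(dw)/n}{Zu_v}.$$

Averaging over the label gives exactly $P$. Moreover, $Q_v$ and $Q$ share the component $Q^-/\mu$, whose mass is at least $1-1/n$.

Replacing all proposal draws by draws from $Q$ therefore changes the transcript law by at most $K/n=0.1$. Each label then affects only one posterior draw, so the resulting transcript has the law of the first instance.

**Divergence.** The function $u\log u$ is superadditive on $[0,\infty)$. Hence

$$\mathbb E\log\frac{Z_v}Z=\int u_v\log u_v\,\omega(dv)-\log\mu\ge m\log m+\mathbb E_P\log_+\frac rn-\frac1n .$$

The law of a posterior weight is unchanged, and $m\log m\ge-1/e$. Thus

$$D'\le\mathbb E\min(\log r,\log n)+1/e+0.1<\mathbb E\min(\log r,\log K)+3 .$$

Applying Jensen's inequality to the proposal weights gives

$$C_K\ge\mathbb E\log\frac{Kr}{r+K-1}\ge\mathbb E\min(\log r,\log K)-\log2 .$$

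The theorem follows as in Sec. 2.1. ∎

**Attaining $C_K$.** Let $K\ge2$ and $\hat Z=(w_0+\dots+w_{K-1})/K$. Changing the law of $w_0$ from $P$ to $Q$ and using exchangeability gives $\mathbb E[Z/\hat Z]\le1$. As in App. B, the mean of $\log_+(w_0/\hat Z)$ then lies between $C_K$ and $D+2/e$.

This statistic takes values in $[0,\log K]$. Its average over $\lceil3\log^2K\rceil$ observations is therefore within $1$ of its mean with probability at least $0.9$. Subtracting $2$ gives the claimed estimator.

## D Proofs for the Paired Bound

### D.1 Proof of Proposition 4.1

Put $\rho=\alpha_x(\tau(x))/\eta$ and $y=\mathbb E[\min(Y,B)\mid x]$. Eq. (4) gives $D_x\ge y+\log\rho$. We also have $D_x\ge0\ge y-B$. Therefore

$$D_x\ge y+\max(-B,\log\rho)\ge y+(\rho-1)-4B(\rho-1)^2 .$$

For $\rho\ge1/2$, the last step uses $\log\rho\ge(\rho-1)-(\rho-1)^2$. For $\rho<1/2$, the quadratic expression is at most $-B$.

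Given $x$, the variables $U/\eta$ and $U'/\eta$ are independent with mean $\rho$. Averaging over $x$ proves the proposition. ∎

### D.2 Proof of Theorem 4.2

**Estimator.** Let $h=\lfloor S/2\rfloor$ and $\eta_h=1-(1-\eta)^h$. Since $h\eta\le1/2$, we have $\eta_h\ge3h\eta/4$. For a group of $h$ posterior weights, define

$$A=1-\prod_{i=1}^h\big(1-\min(1,\tau/w^{(i)})\big)\in[0,1].\tag{7}$$

Its conditional mean is $1-(1-\alpha_x)^h$. From two groups at the same observation, form

$$G=(A/\eta_h-1)(A'/\eta_h-1).$$

Let $\bar G$ be its average over $n=\lceil160B^2/\eta_h^2\rceil$ observations. Let $\bar Y$ be the average of $Y^B(\tau(x))$, with $K=N$, over $\lceil5B^2\rceil$ other observations. Return

$$\hat D=\bar Y-8B\bar G-11 .$$

The number of draws is $O(nh+B^2N)=O(B^2N)$.

**Concentration.** Put $\rho_h=\mathbb E[A\mid x]/\eta_h$ and $\chi=\mathbb EG=\mathbb E(\rho_h-1)^2$. Since $A^2\le A$, we have

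$$\mathbb E[(A/\eta_h-1)^2\mid x]\le(\rho_h+1)/\eta_h .$$

Conditional independence gives $\mathbb EG^2\le(2\chi+8)/\eta_h^2$. Also $(\chi/2+1/B)^2\ge(\chi+1)/B^2$. By Chebyshev's inequality, each of the events

$$|\bar G-\chi|\le\chi/2+1/B,\qquad|\bar Y-\mathbb EY^B|\le1$$

has probability at least $0.95$. Assume that both hold.

**Validity.** If $\alpha_x<\eta/3$, then $\rho_h\le h\alpha_x/\eta_h<1/2$. Consequently, for every $x$,

$$\min\{B,\log_+(\eta/\alpha_x)\}\le\log3+4B(\rho_h-1)^2 .$$

Eq. (5) gives $\bar Y\le D+3+4B\chi$. Since $\chi\le2\bar G+2/B$, we obtain $\hat D\le D$.

**Tightness.** Multiplying $\tau$ by $e^\xi$ changes each of $\alpha_x$ and $\beta_x$ by a factor of at most $e^{|\xi|}$. Eq. (6) therefore gives

$$\mathbb EY^B\ge D^B-\Gamma(N,1/\eta)-2\,\mathbb E|\xi|-\log3,$$

where $\mathbb E|\xi|\le1+\operatorname{err}(\tau)$. Furthermore,

$$|\rho_h-1|\le h|\alpha_x-\eta|/\eta_h\le\tfrac43(e^{|\xi|}-1),$$

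so $\chi\le2\operatorname{err}(\tau)$. Combining these bounds with $\hat D\ge\mathbb EY^B-12B\chi-20$ proves the theorem. ∎

### D.3 Proof of Theorem 4.3

Put $\eta=1/\sqrt{NS}$ and $N'=\varepsilon^2N/200$. Leave observations with $Nb_x(\eta)\ge1$ unchanged.

**Second instance.** For any other $x$, write $Z=p(x)$, $\tau=\tau_x(\eta)$ and $b=b_x(\eta)$. Split $Q=Q^0+Q^1$, where $Q^0(dw)=\min(1,\tau/w)Q(dw)$. The total mass of $Q^1$ satisfies $|Q^1|\le Q(w>\tau)\le b$. By Eq. (1),

$$\int w\,dQ^0=\eta Z,\qquad\int w\,dQ^1=(1-\eta)Z .$$

Let $P^0$ and $P^1$ be the probability measures proportional to $wQ^0$ and $wQ^1$. For $a\in(0,1)$, define

$$\lambda_a=\frac{\eta(1-a)}{a(1-\eta)},\qquad \mu_a=1+(\lambda_a-1)|Q^1|,\qquad Q_a=\frac{Q^0+\lambda_aQ^1}{\mu_a}.$$

The mean of $Q_a$ is $Z_a=\eta Z/(a\mu_a)$. Its posterior weight law is $aP^0+(1-a)P^1$.

Attach to $x$ a hidden label $a$, equal to

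$$a_0=\eta Nb\quad\text{with probability }1-\varepsilon,\qquad a_1=\frac{\eta-(1-\varepsilon)a_0}\varepsilon\quad\text{with probability }\varepsilon .$$

Then $\mathbb Ea=\eta$ and $a_0<\eta<a_1\le\eta/\varepsilon\le1/14$. We have $\lambda_{a_0}|Q^1|\le2/N$, $\lambda_{a_1}\le1$ and $|Q^1|\le1/N$. Thus, for both labels, $\mu_a\le1+2/N$ and $Q_a$ is within total variation $2/N$ of $Q$.

**Divergence.** Since $\mathbb Ea=\eta$, the law of one posterior weight is unchanged. Moreover,

$$\mathbb E\log\frac{Z_a}Z\ge(1-\varepsilon)\log\frac1{Nb}+\varepsilon\log\varepsilon-\frac2N .$$

Averaging over $x$ gives $D'<D-(1-\varepsilon)\Gamma(N,1/\eta)+1$.

**Transcripts.** Replace every proposal draw by a draw from $Q$. This costs at most $2N'/N\le0.0025$ in total variation. Reveal the original observation $x$, and reveal whether each posterior draw came from $P^0$. Call such a draw a *hit*. Only the hit indicators now distinguish the instances.

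In the first instance, they are independent Bernoulli($\eta$) variables. In the second, after $l$ hits and $j$ misses at an observation, the next draw there is a hit with probability

$$\bar a=\frac{\mathbb E[a^{l+1}(1-a)^j]}{\mathbb E[a^l(1-a)^j]} .$$

This probability increases with $l$ and decreases with $j$. Put $S'=\min(S,N')$. Then $j\le S'$ and $S'a_1\le\sqrt{SN'}\,\eta/\varepsilon\le1/14$.

The KL divergence of Bernoulli($\eta$) from Bernoulli($\bar a$) is at most $(\eta-\bar a)^2/(\bar a(1-\bar a))$. There are two cases.

- If $l=0$, then $\eta(1-S'a_1)\le\bar a\le\eta$. The divergence is at most $4\eta(S'a_1)^2\le S\eta a_1$.
- If $l\ge1$, then $\eta/2\le\bar a\le a_1$. The divergence is at most $2a_1$.

In the first instance, the expected number of hits is at most $N'\eta$. The expected number of draws in the second case is therefore at most $SN'\eta$, however the estimator allocates its draws. The chain rule bounds the KL divergence between the transcripts by

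$$3N'S\eta a_1\le\frac{3N'}{\varepsilon N}\le0.0075 .$$

Pinsker's inequality gives total variation at most $0.062$. Adding the replacement error leaves less than $0.1$. ∎

### D.4 Proof of Corollary 4.4

For $S=1$, apply App. C and the $L^1$ law of large numbers to $d^{-1}\log r$.

Now let $S\ge2$. The function $\Lambda$ is convex and differentiable near $[0,1]$. By the strong law and convexity, $d^{-1}\log\mathbb E_{Q_x}r^s\to\Lambda(s)$ there, for almost every sequence of observed coordinates. We claim that

$$\frac1d\log\mathbb E_{Q_x}\min(r,e^{d\theta})\longrightarrow\varphi(\theta):=\min_{0\le s\le1}\{\Lambda(s)+(1-s)\theta\}.$$

The upper bound follows from $\min(r,t)\le r^st^{1-s}$. For the lower bound, tilt $Q_x$ by $r^s$. Under the tilted law, Chernoff's inequality gives $d^{-1}\log r\to\Lambda'(s)$ in probability. The lower limit is thus at least

$$\Lambda(s)-s\Lambda'(s)+\min\{\Lambda'(s),\theta\}.$$

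Choose $s$ with $\Lambda'(s)=\theta$. If $\theta$ lies outside $[\Lambda'(0),\Lambda'(1)]$, choose the corresponding endpoint. This proves the claim.

The function $\varphi$ is strictly increasing while negative. For $\eta=e^{-ad+o(d)}$, solving $\varphi(\theta)=-a$ and using Eq. (1) gives

$$d^{-1}\log(1/b_x(\eta))\longrightarrow\theta+a=H(a).$$

The event $\{w>\tau_x(\eta)\}$ has posterior probability at least $1-\eta$ and proposal probability at most $b_x(\eta)$. Data processing gives $(1-\eta)\log(1/b_x(\eta))\le D_x+\log2$. Since $D_x/d$ is uniformly integrable,

$$d^{-1}\Gamma(N,1/\eta)\longrightarrow(H(a)-\nu)_+ .$$

Apply Theorem 4.2 with calibrated thresholds and $B=d^2$, for which $D-D^B=o(d)$. Apply Theorem 4.3 with $\varepsilon=1/d$. Adjusting $N$ by the resulting polynomial factors, and capping $S$ at $N$, does not change the exponents. ∎

In the log-normal case, $\tau_x(\eta)/p(x)$ is a constant. The average of $d^3$ proposal log weights equals $\log p(x)-D+\xi$, where $\xi\sim\mathcal N(0,2D/d^3)$. Treat this average as the context. Adding a constant to it gives $\log\tau$ with $B\operatorname{err}(\tau)=O(1)$, at a polynomial cost per observation.

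## E Proofs without Calibration

### E.1 Proof of Theorem 5.1

**A polynomial test.** Put

$$\kappa=\frac{\log^2(8/\delta)}{J^2}<1,\qquad\eta=\frac\delta{16J^2h},\qquad\eta'=\frac\kappa h .$$

With $T_J$ the Chebyshev polynomial of degree $J$, define

$$f(u)=(1+\delta)\frac{T_J(1+\kappa-2u)^2}{T_J(1+\kappa)^2}=\sum_{i=0}^{2J}f_iu^i .$$

We have $T_J(1+\kappa)\ge\frac12(1+\sqrt\kappa)^J\ge\frac12e^{J\sqrt\kappa/2}$, so $T_J(1+\kappa)^2\ge2/\delta$. Hence $0\le f\le1+\delta$ on $[0,1]$, and $f\le\delta$ on $[\kappa/2,1]$.

Markov's polynomial inequality states that $\|g'\|_\infty\le2n^2\|g\|_\infty$ on $[0,1]$ for polynomials of degree $n$. It gives $|f'|\le16J^2$, so $f\ge1$ on $[0,h\eta]$. Since $1-(1-\eta')^h\ge\kappa/2$, it follows that

$$\mathbf 1\{\alpha\ge\eta'\}-\delta\le1-f\big(1-(1-\alpha)^h\big)\le\mathbf 1\{\alpha\ge\eta\}.\tag{8}$$

Factoring $T_J$ over its roots in $[-1,1]$ also gives $\sum_i|f_i|\le100^J$.

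**Estimator.** At each observation, draw $w_0,\dots,w_K$. The function $Y(\tau)$ decreases continuously from $+\infty$ to $-\infty$. For $y=1,\dots,B$, let $t_y$ solve $Y(t_y)=y$.

Split the remaining posterior draws into $2J$ groups of size $h$. Let $A_1^y,\dots,A_{2J}^y$ be the statistics of Eq. (7) at threshold $t_y$. Define

$$\Sigma=\sum_{y=1}^B\Big(1-\sum_{i=0}^{2J}f_i\,A_1^y\cdots A_i^y\Big).$$

Given $x$ and $w_0,\dots,w_K$, the inner sum has mean $f(1-(1-\alpha_x(t_y))^h)$. For $s\in(0,1)$, we have $\alpha_x(t_y)\ge s$ exactly when $y\le Y(\tau_x(s))$. Summing Eq. (8) over $y$ gives

$$\mathbb EY^B(\tau_x(\eta'))-1-\delta B\le\mathbb E\Sigma\le\mathbb EY^B(\tau_x(\eta)).$$

By Lemma 2.1,

$$D^B-\Gamma(K,1/\eta')-\log(3\eta'/\eta)-1-\delta B\le\mathbb E\Sigma\le D+2/e .$$

Since $|\Sigma|\le2B\cdot100^J$, its average $\bar\Sigma$ is within $\delta B$ of its mean with probability at least $0.9$. Return $\bar\Sigma-\delta B-1$. The theorem follows from $\eta'/\eta=16\log^2(8/\delta)/\delta$. ∎

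### E.2 Proof of Theorem 5.2

**Matching moments.** Take the nodes $u_0=\varepsilon/J^2$ and $u_j=j^2/J^2$ for $1\le j\le J$. The Lagrange weights $\ell_j=\prod_{i\ne j}u_i/(u_i-u_j)$ satisfy $g(0)=\sum_j\ell_jg(u_j)$ for every polynomial $g$ of degree at most $J$. The sign of $\ell_j$ is $(-1)^j$. For $j\ge1$,

$$|\ell_j|=\frac\varepsilon{j^2-\varepsilon}\cdot\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le\frac{4\varepsilon}{j^2},$$

so $\sum_{j\ge1}|\ell_j|\le7\varepsilon$.

Put $s=1$ if $J=S$, and $s=J/(12S)$ otherwise. The probability measures

$$\mu\propto\sum_{j\text{ even}}\ell_j\delta_{su_j},\qquad\mu'\propto\delta_0+\sum_{j\text{ odd}}|\ell_j|\delta_{su_j}$$

have the same first $J$ moments. Every nonzero node is at least $1/M$. Moreover, $\mu$ has mean at most $8\varepsilon$, and $\mu'(\{0\})\ge1-7\varepsilon$.

**The instances.** For $a\in(0,1]$, let

$$Q_a=(1-\zeta_a)\delta_1+\zeta_a\delta_{e^L},\qquad\frac{\zeta_ae^L}{1-\zeta_a}=\frac{1-a}a .$$

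A posterior weight equals $1$ with probability $a$. We have $\zeta_a\le e^{-L}/a$. The mean of $Q_a$ is $Z_a=(1-\zeta_a)/a\ge1$, and the divergence is $(1-a)L-\log Z_a\le L$.

The first instance draws $a\sim\mu$, so $\log r\le L$ and $D\ge(1-8\varepsilon)L-\log M$. At threshold $1$, we have $\alpha_x\ge1/M$ and $\beta_x=1$. Hence $\Gamma(1,M)=0$.

The second instance draws $a\sim\mu'$ and replaces $0$ by $a_*=50Ne^{-L}$. In both instances $a\ge a_*$, so $\zeta_a\le1/(50N)$. It follows that $D'<7\varepsilon L+\log(100N)$.

**Part (a).** Replacing all proposal weights by $1$ costs at most $0.02$ in total variation in each instance. Replacing $a_*$ by $0$ in the posterior draws costs at most $Na_*\le0.02$.

Now reveal all $S$ posterior weights at each observation. Given $a$, their law is $(\delta_{e^L}+a(\delta_1-\delta_{e^L}))^{\otimes S}$. Expand it in powers of $a$. The terms of degree at most $J$ have the same average under $\mu$ and $\mu'$. If $J=S$, the two mixtures are equal. Otherwise, their total variation distance is at most

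$$\sum_{j>J}\binom Sj(2s)^j\le\sum_{j>J}(e/6)^j\le2^{-J}\le\frac1{50N}.$$

There are at most $N$ observations, so the transcripts differ by at most $0.08$. This proves (a).

**Part (b).** Use the constant threshold $\tau=1$, with $K=1$ and $B=L$. On the first instance, $\alpha_x(1)$ takes the values $\gamma_j=u_j+(1-u_j)e^{-L}$ for even $j\le S$. Note that $\gamma_S=1$. Put $\eta=\gamma_0/2\ge1/(2M)$ and

$$f(u)=\eta^{-(S+1)}(1-u)^{\mathbf 1\{S\text{ even}\}}\prod_{j\text{ even},\ 0\le j<S}(u-\gamma_j)^2 .$$

This polynomial has degree $S+1$. It is nonnegative on $[0,1]$ and at least $1$ on $[0,\eta]$. On every instance, Eq. (5) therefore gives

$$\mathbb EY^B\le D+2/e+L\,\mathbb Ef(\alpha_x(1)).$$

Replace each monomial $u^i$ by the product of $i$ independent values $\min(1,1/w)$ from the posterior. This gives an unbiased estimator $G$ of $f(\alpha_x(1))$ from $S+1$ samples, with $|G|\le(4M)^{S+1}$.

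Using $O_{S,\varepsilon}(L^2)$ draws, estimate $\mathbb EY^B$ to within $1$ and $\mathbb EG$ to within $1/L$, on separate observations and each with probability at least $0.95$. Then $\hat D=\bar Y-L\bar G-3$ is valid.

On the first instance, $\mathbb EG=0$, $D^B=D$ and $\beta_x(1)=1$. Eq. (6) gives

$$\hat D\ge D-\log(6M)-5\ge D-\log M-7 .\qquad∎$$
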